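\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\sx}{{\textstyle\sum}\,}

\title{When Hoarding Pays in PPLNS:\\ A Sharp Threshold for Miners with at Most Half of the Pool}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Honest reporting in a pay-per-last-$N$-shares (PPLNS) mining pool has so far been justified only against particular deviations. We analyse all adaptive strategies for hoarding shares and blocks. We use the model of Lazos, Marmolejo-Coss\'io, Zhou and Katz, which has one strategic miner, fixed difficulty, no forks and no switching of pools. Let the miner have hash power $\alpha$, let the rest of the pool have $\beta>0$, and let a block be $D$ times harder than a share, with $\alpha,\beta$ fixed and $D$ large. For $\alpha\le\beta$ we prove a sharp threshold at $(1-\alpha)N=(\alpha+\beta)D$. If $N$ is above it by a constant factor, the long-run relative gain of every strategy is exponentially small in $N$. If $N$ is below it by a constant factor, a simple strategy gains $\Omega(1/N)$. We also prove that when $N\ge 2D$ the gain is exponentially small for every $\alpha<1/2$, whatever the size of the pool. The constant $2$ cannot be lowered, and when $N/D$ is a constant below $5/3$ some minority miner gains a constant fraction of his income.
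\end{abstract}

\section{Introduction}

A small Bitcoin miner may wait years for a block, so miners join pools and divide their rewards. A pool measures work by collecting \emph{shares}, which are solutions to a puzzle $D$ times easier than the block puzzle. Under PPLNS the pool keeps a queue of the last $N$ shares, and each block that it finds is divided equally among them. The scheme is fair, lowers variance and resists pool hopping \cite{rosenfeld}. A common setting is $N=2D$ \cite{lazos,doger}.

The remaining requirement on a pool is that its members should want to report their work at once. This is far from obvious in PPLNS. A miner can keep shares back and insert them just before a block of his own. He can keep a block back until the queue contains more of his shares. He can also release shares in bursts, and so arrange the queue that he will face later. His decision problem has $2^N$ queue configurations and rewards that depend on actions a full queue length earlier.

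Lazos, Marmolejo-Coss\'io, Zhou and Katz \cite{lazos} point out that only specific deviations had been ruled out. They replace the queue by a bag with random eviction (RPPLNS), which makes the state space small, and give numerical evidence that honest mining is then optimal in typical states. We return to the question that motivated them: is PPLNS itself incentive compatible?

\paragraph{Our Contributions.}
We work in the model of \cite{lazos}. One miner of hash power $\alpha$ is strategic, the rest of the pool has power $\beta>0$, and all other miners are honest. The strategic miner sees the whole history and may hoard any number of shares, together with a block, for any length of time. He does not fork the chain or move power out of the pool, and the difficulty is fixed. Let $\Adv$ be the largest relative increase in long-run reward that he can obtain. For fixed $\alpha,\beta$ and large $D$ we prove the following.
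\begin{enumerate}
\item \emph{A sharp threshold.} Let $\alpha\le\beta$, and let
\[
\Gamma=\frac{(1-\alpha)N}{(\alpha+\beta)D}
\]
tend to a positive constant. If this constant is above $1$, then $\Adv\le e^{-\Omega(N)}$ (Theorem~\ref{thm:main}). If it is below $1$, then $\Adv=\Omega(1/N)$ (Theorem~\ref{thm:one}).
\item \emph{The usual queue length suffices for every minority miner.} If $N\ge2D$ and $\alpha<1/2$, then $\Adv\le e^{-\Omega(N)}$ for every $\beta>0$ (Theorem~\ref{thm:two}). This fails for every constant smaller than $2$.
\item \emph{The size of the gain below the threshold.} Let $y=\alpha/(\alpha+\beta)$. If $\alpha\le\beta$, $\lim N/D>\alpha+\beta$ and $\lim\Gamma>2y$, the gain still tends to zero (Theorem~\ref{thm:vanish}). If $\lim\Gamma<2y-y^3/(1-y+y^2)$, it is bounded away from zero (Theorem~\ref{thm:burst}).
\end{enumerate}
A coalition can be treated as one miner. So with $N\ge 2D$, honest reporting is an equilibrium up to an exponentially small error, even against coalitions with less than half of the network's power.

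The proof does not solve the decision problem. An accounting identity first reduces the gain to three terms. We then label each share in the queue with the size of the hoard at the moment it entered. Any irregularity in the queue that the miner can exploit is recorded in these labels, so it can be charged to the hoarding that created it. In the final sum all terms that are quadratic in the hoard cancel or have the right sign.

\subsection{Structure of the Paper}
Section~\ref{sec:model} gives the model and the notation. Section~\ref{sec:upper} bounds the gain of an arbitrary strategy. Section~\ref{sec:lower} gives two profitable strategies for short queues. Section~\ref{sec:future} lists what remains open.

\subsection{Related Work}
Rosenfeld \cite{rosenfeld} surveys pool reward schemes and analyses their fairness and resistance to hopping. Schrijvers, Bonneau, Boneh and Roughgarden \cite{schrijvers} began the formal study of delayed reporting. For PPLNS they consider one-step delays in a pool that is the whole network, and show that a miner with $\alpha<1-D/N$ does not gain by delaying a share. When $\alpha+\beta=1$ our condition $\Gamma>1$ is this same inequality. Our results show that, for $\alpha\le\beta$, it is the true boundary over all strategies. Zolotavkin, Garc\'ia and Rudolph \cite{zolotavkin} derive equilibrium conditions when each miner keeps a fixed number of shares in reserve, and Qin, Yuan and Wang \cite{qin} give particular reporting strategies that help large miners. Chang \cite{chang} argues that delaying a share does not help in PPLNS, but his comparison holds the list of reported shares fixed during the delay.

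The closest work is \cite{lazos}, from which we take the model and the question. It also proves that a PPLNS miner with no shares in the queue should hoard a block once $\alpha>(N+D-1)/(D-1)^2$. Honest play reaches such a queue with frequency $(1-y)^N$, which is why our upper bounds are exponentially small and not zero. We know of no earlier proof that PPLNS resists all reporting strategies. Potential functions are a standard tool in mining games \cite{kiayias,lazos}, and our first potential is a variant of the expected future payment to the shares in the queue.

A separate line of work lets the attacker divide his power between a pool and solo mining, create forks, or profit from difficulty adjustment \cite{rosenfeld,eyal,kwon}. Doger and Ulukus \cite{doger} recently computed the revenue of such attacks under PPLNS. They lie outside our model, and our theorems do not exclude them.

\section{PPLNS with a Strategic Miner}\label{sec:model}

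\subsection{Pool Basics}

\paragraph{Shares and Blocks.}
There is a strategic pool miner $m_1$ of power $\alpha>0$, an honest pool miner $m_2$ of power $\beta>0$, and an honest outsider $m_0$ of power $1-\alpha-\beta\ge0$. In each turn one \emph{item} is found, by a miner chosen independently in proportion to power. It is a block with probability $1/D$ and a share otherwise. Items of $m_1$ and $m_2$ are \emph{pool finds}. Blocks of $m_0$ and $m_2$ are \emph{foreign blocks}.

\paragraph{Payments.}
The queue has $N\ge2$ slots, numbered from the oldest, $1$, to the newest, $N$. A reported item is \emph{pushed} into slot $N$. All other entries move down one slot, and the entry in slot $1$ is evicted. If the item is a block, every entry is paid $1/N$ after the push. Miner $m_2$ reports immediately. Miner $m_0$ publishes his blocks immediately and never touches the queue.

\paragraph{Strategies.}
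The finds of $m_1$ go into his \emph{hoard}. A foreign block \emph{voids} the hoard. If the block belongs to $m_2$, we regard the voiding as taking place just before the push. At the end of each turn $m_1$ may release any number of hoarded shares. He may then release a hoarded block, which voids whatever he still holds. If he finds a block while holding one, we let him keep it as a share. (In \cite{lazos} it is lost, so this only enlarges his strategy set.) A strategy may be randomised and may depend on the entire history.

We may assume that $m_1$ releases all his shares before he releases a block. Indeed, he can add these releases to any strategy and otherwise simulate it. The same blocks are then published, and no payment includes more entries of $m_2$ than before.

Honest mining earns $\alpha/D$ per turn. The \emph{advantage} of a strategy is
\[
\adv=\limsup_{n\to\infty}\frac{D}{\alpha n}\,\mathbb E[\text{reward of $m_1$ in the first $n$ turns}]-1,
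\]
and $\Adv$ is its supremum over strategies. We start with a full queue and an empty hoard. The initial entries are gone after $N$ finds of $m_2$, so we ignore them. We write
\begin{gather*}
p=\alpha+\beta,\qquad y=\frac{\alpha}{p},\qquad a=\frac\alpha\beta,\qquad \bar a=\max\{1,a\},\\
\nu=\frac{1-\alpha}{D},\qquad \mu=yN,\qquad T=\frac{N}{pD},\qquad \Gamma=(1-\alpha)T .
\end{gather*}
Thus $\nu$ is the probability of a foreign block, and $\mu$ is the expected number of entries that an honest $m_1$ owns. We will use the identities $(1-y)a=y$, $\alpha D=\mu/T$ and $(1-y)\nu N=\beta\Gamma$.

\subsection{The State of the Pool}
All quantities refer to the start of a turn. Let $g$ be the number of hoarded items, counting a block. Let $G_s$ be the number of entries of $m_2$ in slots above $s$, so that $G_s=0$ for $s\ge N$. Slot $s$ is \emph{exposed} if $s\le g$, since releasing the hoard would evict its entry. \emph{A sum $\sx$ without limits runs over the exposed slots $s=1,\dots,g$.}

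For the entry in slot $s$ we record three numbers:
\begin{itemize}
\item its \emph{label} $f_s$, the size of the hoard just after it entered;
\item the number $n_s$ of pool finds since it entered;
\item the number $\Delta_s$ of items voided since it entered.
\end{itemize}
To cover the case $g>N$, we place the hoarded items in imaginary slots $s=N+1,\dots,N+g$, with $f_s=N+g-s$ and $n_s=\Delta_s=0$. Finally, put $x_s=g-s+\Delta_s$, which is nonnegative for exposed slots.

An item that was in the hoard when an entry was pushed, or was found later, has since been pushed or voided, or is still hoarded. Hence
\begin{equation}\label{eq:count}
f_s+n_s=N+x_s .
\end{equation}
This holds for the imaginary slots too. For a fixed entry of the queue, $n$ and $x$ both increase by one at each pool find and do not change otherwise.

\subsection{Long-Run Averages}
Fix a strategy. We write $\av{X}$ for the limit of $\frac1n\sum_{t\le n}\mathbb E X_t$. The limit is taken along one sequence of horizons that attains the $\limsup$ in $\adv$ and on which all the averages that we use converge.

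Let $R$ be the number of turns since the last foreign block that precedes the $N$-th most recent find of $m_2$, or since the start if there is none. Then $g,f_s,n_s,\Delta_s\le R$ for $s\le N$. Also $\mathbb E R^k=O_k((N/\beta+1/\nu)^k)$, uniformly in time. So any quantity bounded by a polynomial in $N+R$ has bounded expectation, and its average change per turn is zero. We call this the \emph{balance} of that quantity.

We assume $a\le A$ for a constant $A\ge1$, and we use a small parameter $\zeta>0$ with $D,\mu\ge1/\zeta$. Put
\[
k=\lceil1/\zeta\rceil,\qquad \eta=\frac{\zeta\mu}{5A\,2^k}.
\]
Unless stated otherwise, constants in $O(\cdot)$ depend only on $A$ and on a margin $\kappa$ introduced below. A quantity is \emph{negligible} if its absolute value is at most $(ND/\alpha)^Ce^{-c\mu}$, where $c,C>0$ may also depend on $\zeta$. We write $X\lesssim Y$ for
\[
X\le Y+O(\zeta)\,\beta(1+\Gamma)\av g+\text{negligible}.
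\]
Since $p=O(\beta)$ and $\nu N=O(\beta\Gamma)$, this notation absorbs $\zeta p\av g$, $p\av g/D$, $\zeta\nu N\av g$ and $\nu\av g$.

Call a turn \emph{regular} if the following holds for every suffix of the sequence of earlier pool finds that contains at most $N$ finds of $m_2$: if the suffix has length $n$, the number of finds of $m_2$ in it is within $\eta$ of $(1-y)n$. On a regular turn,
\begin{equation}\label{eq:reg}
|G_s-(1-y)n_s|\le\eta\qquad\text{for all slots } s.
\end{equation}

\begin{lemma}\label{lem:reg}
Irregular turns contribute a negligible amount to the average of any quantity bounded by a fixed polynomial in $N+R$.
\end{lemma}
\begin{proof}
Each pool find belongs to $m_2$ independently with probability $1-y$, whatever the strategy. It suffices to control the suffixes of length at most $\lceil (N+\eta+1)/(1-y)\rceil$, since longer ones then contain more than $N$ finds of $m_2$. Each count has variance at most $4\mu$. By Bernstein's inequality it deviates by more than $\eta$ with probability at most $2e^{-\eta^2/(9\mu)}$. Apply a union bound and then Cauchy--Schwarz, using $1/\beta\le A/\alpha$ and $1/\nu\le AD/\alpha$.
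\end{proof}

\section{Incentive Properties of PPLNS}\label{sec:upper}

\subsection{The Gain of an Arbitrary Strategy}
Let $M$ be the number of entries of $m_1$ in slots $2,\dots,\min\{g+1,N\}$, and define
\[
M=\min\{g,N-1\}-(G_1-G_{g+1}),\qquad \Theta(G)=\sum_{i=1}^G(i-N+\alpha D)_+ ,
\]
where the first formula just restates the definition of $M$. The next lemma splits the advantage into three terms. The first is the benefit of leaving one's own old entries in the queue. The second is the cost of voided items. The third bounds the benefit of hoarding a block.

\begin{lemma}\label{lem:account}
Every strategy satisfies
\begin{equation}\label{eq:upper}
\alpha N\,\adv\le\beta\av M-\nu\av{\sx G_s}+\frac1D\av{\Theta(G_{g+1})}.
\end{equation}
A strategy that releases its blocks immediately satisfies
\begin{equation}\label{eq:lower}
\alpha N\,\adv\ge\beta\av M-\nu\av{\sx G_s}-\frac1D\av g .
\end{equation}
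\end{lemma}
\begin{proof}
For integers $0\le G\le N$ put $v(G)=1-G/N+\Theta(G)/(\alpha DN)$. For $G\ge1$,
\[
0\le v(G-1)-v(G)=\frac{\min\{\alpha D,N-G\}}{\alpha DN}\le\frac{N-G}{\alpha DN}.
\]
Let $V=v(G_g)$ when $m_1$ holds a block, and $V=0$ otherwise. Releasing a share does not change $V$. Releasing the block, which happens when $g=1$, pays $1-G_1/N\le V$.

If $m_1$ holds no block, the next find raises $V$ by $(\alpha/D)v(G_{g+1})$ in expectation. Suppose that he holds one. A find of his own raises $V$ by at most $(N-G_g)/(\alpha DN)$. A share of $m_2$ cannot lower $G_g$, so it cannot raise $V$. A foreign block lowers $V$ by at least $1-G_g/N$. The expected change is therefore at most
\[
\Bigl(\frac1D-\nu\Bigr)\Bigl(1-\frac{G_g}N\Bigr)=\frac\alpha D\Bigl(1-\frac{G_g}N\Bigr)\le\frac\alpha D\,v(G_{g+1}).
\]
By the balance of $V$, his own blocks pay him at most $(\alpha/D)\av{v(G_{g+1})}$ per turn. A block of $m_2$ pays him $1-(G_1+1)/N$. Adding these, multiplying by $ND$ and subtracting $\alpha N$ gives
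\begin{equation}\label{eq:pay}
\alpha N\,\adv\le\beta(N-1)-\beta\av{G_1}-\alpha\av{G_{g+1}}+\frac1D\av{\Theta(G_{g+1})}.
\end{equation}
If blocks are released immediately, this is an equality without the last term.

Now consider $\Psi=\sum_{s>g}G_s$. Releases do not change it. A find of $m_1$ changes it by $-G_{g+1}$. A push by $m_2$, with $g$ held fixed, changes it by $(N-1-g)_+-G_{g+1}$. A foreign block adds a further $\sx G_s$. If the block belongs to $m_2$, this last sum is evaluated after the push, which increases each term by $0$ or $1$. The balance of $\Psi$ reads
\[
p\av{G_{g+1}}=\beta\av{(N-1-g)_+}+\nu\av{\sx G_s}+E,\qquad 0\le E\le\av g/D .
\]
Substitute this into \eqref{eq:pay}, writing $\alpha=p-\beta$, to obtain both claims.
\end{proof}

\subsection{Labels and Voided Items}
Let $\psi$ be nondecreasing and polynomially bounded, with $\psi(0)=0$. Let $S(\psi)$ be the average, per turn, of the sum of $\psi(\text{label})$ over the entries that join the queue. By balance, it is also the corresponding average over the entries that are evicted.

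\begin{lemma}\label{lem:label}
$\displaystyle \beta\av{\psi(f_1)}\le S(\psi)\le p\av{\psi(g)}-\nu\Bigl\langle\sum_{i=0}^{g-1}\psi(i)\Bigr\rangle$.
\end{lemma}
\begin{proof}
The left side counts only the evictions caused by $m_2$. For the right side, note that an entry of $m_2$ has label $g$ if it is a share and $0$ if it is a block. These entries contribute at most $\beta\av{\psi(g)}$. The quantity $\sum_{i<g}\psi(i)$ rises by $\psi(g)$ at a find of $m_1$, falls by $\psi(\text{label})$ at a release, and drops to zero at a foreign block. By its balance, the entries of $m_1$ contribute $\alpha\av{\psi(g)}-\nu\langle\sum_{i<g}\psi(i)\rangle$.
\end{proof}

By \eqref{eq:reg}, a voided item costs less when the exposed entries are young. An entry can be exposed while young only if its label is large, and this limits the saving.

\begin{lemma}\label{lem:young}
$\av{\sx (f_s-x_s)}\le\av{g(g+1)/2}$.
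\end{lemma}
\begin{proof}
Follow an entry with label $f$. Whenever it is exposed, $f-x\le f$ because $x\ge0$, and $f-x=N-n\le N$ by \eqref{eq:count}. Each pool find lowers $f-x$ by one. So the sum of $f-x$, over the turns that have a pool find and in which the entry is exposed, is at most $\psi(f)=\sum_{i=1}^{\min\{f,N\}}i$. A pool find has probability $p$ in every state. By Lemma~\ref{lem:label},
\[
p\Bigl\langle\sum_{s\le\min\{g,N\}}(f_s-x_s)\Bigr\rangle\le S(\psi)\le p\av{\psi(g)} .
\]
The exposed imaginary slots contribute $N(g-N)_+\le\sum_{N<i\le g}i$. Adding the two bounds proves the lemma.
\end{proof}

\subsection{The Benefit of Hoarding Shares}
Trivially $M\le g$, and this is tight for a small hoard that faces a lucky stretch of the queue. A large hoard can face a long stretch of $m_1$'s entries only if he built that stretch earlier. We interpolate between the two cases with the function
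\[
\varphi=\frac1k\sum_{i=0}^{k-1}\varphi_{2^i\eta},\qquad\text{where}\quad \varphi_\delta(u)=(u-5A\delta)_+ .
\]
By the choice of $\eta$, we have $(u-\zeta\mu)_+\le\varphi(u)\le u$ for $u\ge0$.

\begin{lemma}\label{lem:shares}
$\displaystyle\beta\av M\lesssim\beta\av{g+(2y-1)\varphi(g)}-(1-y)\nu\av{y\,\frac{g(g-1)}2+(1-y)\sx f_s}$.
\end{lemma}
\begin{proof}
Put $f^*=f_{g+1}$ if $g<N$, and $f^*=g$ otherwise. We first show that on a regular turn
\begin{equation}\label{eq:M1}
M\le yg+(1-y)(f_1-f^*)+2\eta .
\end{equation}
If $g<N$, then \eqref{eq:count} and $\Delta_1\ge\Delta_{g+1}$ give $n_1-n_{g+1}\ge g-f_1+f^*$. Apply \eqref{eq:reg} to $M=g-(G_1-G_{g+1})$. If $g\ge N$, then $M=N-1-G_1$ and $n_1\ge N-1+g-f_1$. So \eqref{eq:reg} gives $M\le y(N-1)+(1-y)(f_1-g)+\eta$, which also implies \eqref{eq:M1}.

Next, for any $\delta\ge\eta$, a regular turn satisfies
\[
M\le g+(1-y)\bigl[\varphi_\delta(f_1)-\varphi_\delta(f^*)-\varphi_\delta(g)\bigr]+7A\delta\cdot\mathbf 1\{f_1+g>\delta\}.
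\]
If $f_1+g>\delta$, this follows from \eqref{eq:M1} and $u-5A\delta\le\varphi_\delta(u)\le u$. If $f_1+g\le\delta$, then \eqref{eq:M1} and $M\ge0$ give $f^*\le f_1+ag+2(1+a)\eta\le5A\delta$. All three values of $\varphi_\delta$ then vanish, and the claim is $M\le g$.

Average this over $\delta=\eta,2\eta,\dots,2^{k-1}\eta$. The values of $\delta$ below $f_1+g$ sum to at most $2(f_1+g)$, so the error term becomes $O(\zeta)(f_1+g)$. Lemma~\ref{lem:label} gives $\beta\av{f_1}\le p\av g$. With Lemma~\ref{lem:reg} we obtain
\begin{equation}\label{eq:M2}
\beta\av M\lesssim\beta\av g+(1-y)\beta\av{\varphi(f_1)-\varphi(f^*)-\varphi(g)} .
\end{equation}

Now consider $I=\sx\varphi(f_s)$. It changes as follows.
\begin{itemize}
\item A release subtracts $\varphi$ of the evicted label.
\item A find of $m_1$ adds $\varphi(f^*)$. (If $g\ge N$, the labels of the exposed imaginary slots change from $N,\dots,g-1$ to $N,\dots,g$.)
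\item A share of $m_2$ adds $\varphi(f^*)$ and subtracts $\varphi$ of the evicted label. (If $g\ge N$, the new entry is exposed and has label $g$.)
\item A foreign block resets $I$ to zero.
\end{itemize}
The only evictions not counted here are those caused by blocks of $m_2$. Write $S=S(\varphi)$. The balance of $I$ and Lemma~\ref{lem:label} give
\[
\Bigl(p-\frac\beta D\Bigr)\av{\varphi(f^*)}=S-\frac\beta D\av{\varphi(f_1)}+\nu\av I\ge\Bigl(1-\frac1D\Bigr)S+\nu\av I .
\]
Since $\beta=(1-y)p$ and $\beta\av{\varphi(f_1)}\le S\le p\av g$, it follows that
\begin{align*}
\beta\av{\varphi(f_1)-\varphi(f^*)}&\lesssim yS-(1-y)\nu\av I\\
&\le\alpha\av{\varphi(g)}-y\nu\Bigl\langle\sum_{i<g}\varphi(i)\Bigr\rangle-(1-y)\nu\av I .
\end{align*}
Insert this in \eqref{eq:M2} and use $(1-y)(\alpha-\beta)=(2y-1)\beta$. Finally, replace $\varphi(u)$ by $u$ in the last two terms. Each is a sum of $g$ values, so this costs at most $\zeta\mu\nu\av g$, which is absorbed.
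\end{proof}

\subsection{The Benefit of Hoarding Blocks}
The term $\Theta(G_{g+1})$ is positive only when $m_1$ owns unusually few entries. On a regular turn this requires that many of his items were voided. We charge the term to those losses.

\begin{lemma}\label{lem:blocks}
Let $\kappa>0$ and $T\ge1+\kappa$, and let $\zeta$ be small enough in terms of $\kappa$. Then
\[
\frac1D\av{\Theta(G_{g+1})}\lesssim\Bigl(\frac{\bar a}{T}+O(\zeta)\Bigr)(1-y)^2\nu\av{\sx x_s}.
\]
\end{lemma}
\begin{proof}
Give each entry a \emph{capped loss} $e_s$, which is $0$ when it enters. At every foreign block, before any push, replace $e_s$ by
\[
e'_s=\min\{e_s+g,\ a(N-s)\}.
\]
Entries only move down, so $e_s\le a(N-s)$ at all times, and hence $e'_s\ge e_s$. By induction, $e_s\le\Delta_s$ and $e_s$ is nonincreasing in $s$. Put $e_s=0$ for $s>N$.

\emph{Step 1: on a regular turn, every $s\le N$ satisfies}
\begin{equation}\label{eq:cap}
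G_s\le(1-y)(N+g-s+e_s)+\eta .
\end{equation}
If the cap has never been active for this entry, then $e_s=\Delta_s$, and \eqref{eq:cap} follows from \eqref{eq:count} and \eqref{eq:reg}. Otherwise take the last foreign block at which it was active, and let $d$ be the number of newer entries at that moment. Then $e_s=ad+\Delta'$, where $\Delta'$ is the number of items voided at later foreign blocks. The hoard was emptied at that moment, so there have been $N-s-d+g+\Delta'$ pool finds since. By regularity,
\[
G_s\le d+(1-y)(N-s-d+g+\Delta')+\eta .
\]
This is \eqref{eq:cap}, because $yd=(1-y)ad$.

\emph{Step 2: we have}
\begin{equation}\label{eq:esq}
p\av{e_{g+1}^2}\le2\bar aN\nu\av{\sx x_s+g/2}.
\end{equation}
Consider $\Xi=\sum_{s>g}e_s^2$. Releases do not change it. Voiding the hoard raises it by
\[
J=\sum_{s=1}^N(e_s'^2-e_s^2)+\sx e_s^2 .
\]
A find of $m_1$ or a share of $m_2$ lowers it by $e_{g+1}^2$. The push of a block of $m_2$ lowers it by $e_1'^2\ge e_{g+1}^2$. So balance gives $p\av{e_{g+1}^2}\le\nu\av J$.

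We bound $J$, which is zero if $g=0$. Since $0\le e_s'-e_s\le\min\{g,aN-e_s\}$,
\[
e_s'^2-e_s^2=(e_s'-e_s)^2+2e_s(e_s'-e_s)\le g^2+2\int_0^{e_s}\min\{g,aN-\lambda\}\,d\lambda .
\]
For $0\le\lambda\le aN$ let $h(\lambda)$ be the number of slots with $e_s>\lambda$. These are the slots $1,\dots,h(\lambda)$, and $h(\lambda)\le N-\lambda/a$. Therefore
\[
J\le Ng^2+2\int_0^{aN}\Bigl[h\min\{g,aN-\lambda\}+\lambda\min\{g,h\}\Bigr]d\lambda .
\]
Where $h\ge g$, the bracket is at most $g(N-\lambda/a+\lambda)\le\bar aNg$. Where $h<g$, it is at most $aNh$. In both cases it is at most $\bar aN\min\{g,h\}$, and $\int\min\{g,h\}\,d\lambda=\sx e_s$. Hence $J\le Ng^2+2\bar aN\sx e_s$. Since $\sx x_s\ge g(g-1)/2+\sx e_s$, we obtain \eqref{eq:esq}.

\emph{Step 3: comparison with $\Theta$.} Take a regular turn on which $\Theta(G_{g+1})>0$, so that $g<N$. Put
\[
z=G_{g+1}-N+\alpha D>0,\qquad u=(1-y)e_{g+1},\qquad \mu'=\mu-\eta .
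\]
We have $z\le\alpha D$ trivially, and $z\le u-\mu'+\alpha D$ by \eqref{eq:cap}. Recall that $\alpha D=\mu/T\le\mu/(1+\kappa)$. So $\mu'-\alpha D=\Omega(\mu)$ for small $\zeta$, and in particular $u=\Omega(\mu)$ and $1/u=O(\zeta)$. The two bounds on $z$, used for $u\ge\mu'$ and $u<\mu'$ respectively, give
\[
z\le\frac{\alpha D}{\mu'}\,u\le\frac{u}{(1-\zeta)T}.
\]
It follows that
\[
\Theta(G_{g+1})\le\frac{z^2}2+z\le\frac{u^2}{2T}\Bigl(\frac1T+O(\zeta)\Bigr).
\]
Now average, use Lemma~\ref{lem:reg} and $1/(TD)=p/N$, and apply \eqref{eq:esq}. The term $g/2$ contributes $O(\nu\av g)$, which is absorbed.
\end{proof}

\subsection{When Honest Mining is Almost Optimal}
We can now add up the three terms.

\begin{proposition}\label{prop}
Let $\kappa>0$ and $T\ge(1+\kappa)\bar a$, and let $\zeta$ be small enough in terms of $\kappa$ and $A$. Then every strategy satisfies
\[
\alpha N\,\adv\lesssim\beta\av{g+(2y-1)\varphi(g)}-\beta\Gamma\av g .
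\]
\end{proposition}
\begin{proof}
By \eqref{eq:count}, \eqref{eq:reg} and Lemma~\ref{lem:reg},
\begin{equation}\label{eq:loss}
-\nu\av{\sx G_s}\lesssim-\beta\Gamma\av g+(1-y)\nu\av{\sx(f_s-x_s)} .
\end{equation}
Apply Lemma~\ref{lem:young} to a fraction $y$ of the last term and leave the rest as it is. The last term is then at most
\[
(1-y)\nu\av{y\,\frac{g(g+1)}2+(1-y)\sx f_s}-(1-y)^2\nu\av{\sx x_s}.
\]
The first part cancels the negative term of Lemma~\ref{lem:shares}, up to $O(\nu\av g)$. The second part outweighs the bound of Lemma~\ref{lem:blocks}, because $\bar a/T+O(\zeta)\le1$ and $\sx x_s\ge0$. Substituting into \eqref{eq:upper} finishes the proof.
\end{proof}

Our main bound is uniform in the hash powers, so it also applies to very small miners and pools.

\begin{theorem}\label{thm:main}
For every $\kappa>0$ there are $c,C>0$ with the following property. If $\alpha\le\beta$, $D\ge C$ and $(1-\alpha)N\ge(1+\kappa)(\alpha+\beta)D$, then
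\[
\Adv\le\Bigl(\frac{ND}{\alpha}\Bigr)^{C}\exp\Bigl(-\frac{c\,\alpha N}{\alpha+\beta}\Bigr).
\]
\end{theorem}
\begin{proof}
Take $A=1$. We have $T\ge\Gamma\ge1+\kappa$ and $2y-1\le0$. Choose $\zeta$ small in terms of $\kappa$. Proposition~\ref{prop} then gives, for some $c'>0$ depending only on $\kappa$,
\begin{equation}\label{eq:strict}
\alpha N\,\adv\le-c'\beta\Gamma\av g+\text{negligible}.
\end{equation}
This proves the theorem when $\mu\ge1/\zeta$. When $\mu<1/\zeta$, the trivial bound $\Adv\le1/\alpha$ is enough once $C$ is large.
\end{proof}

Inequality \eqref{eq:strict} says more. Any strategy that does at least as well as honest mining has negligible $\av g$, so it holds something back in only a negligible fraction of the turns.

The next theorem drops the assumption $\alpha\le\beta$.

\begin{theorem}\label{thm:two}
Fix $0<\alpha<1/2$ and $0<\beta\le1-\alpha$. There are $c,C>0$ such that $\Adv\le e^{-cN}$ whenever $D\ge C$ and $N\ge2D$.
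\end{theorem}
\begin{proof}
In this proof all constants may depend on $\alpha$ and $\beta$. As $N\ge2D$ and $D$ is large, every negligible quantity is at most $e^{-cN}$. Put $\kappa=1-2\alpha$ and $A=\bar a$. From $N\ge2D$ and $p=\alpha/y\le1$ we get
\[
T\ge\frac{2y}\alpha\ge4y(1+\kappa),\qquad \Gamma\ge\frac{2(1-\alpha)}{p}\ge(1+\kappa)\max\{1,2y\}.
\]

\emph{Case $y\le1/2$.} Theorem~\ref{thm:main} applies.

\emph{Case $1/2<y\le3/4$.} Here $\bar a=y/(1-y)\le4y$, so Proposition~\ref{prop} applies. It gives $\alpha N\,\adv\lesssim\beta(2y-\Gamma)\av g$, and we choose $\zeta$ small.

\emph{Case $y>3/4$.} Here $\Gamma\ge\frac32(1+\kappa)$. Also $(1-y)\bar a/T=\alpha D/N\le\alpha/2<1/4$, so for small $\zeta$ the bound in Lemma~\ref{lem:blocks} is at most $\frac14(1-y)\nu\av{\sx x_s}$. Combine this with \eqref{eq:upper}, \eqref{eq:loss} and $M\le g$:
\[
\alpha N\,\adv\lesssim\beta(1-\Gamma)\av g+\beta\xi\av{\sx\bigl(f_s-\tfrac34x_s\bigr)},\qquad\text{where }\xi=\nu/p .
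\]
It remains to prove that
\begin{equation}\label{eq:half}
\xi\av{\sx\bigl(f_s-\tfrac34x_s\bigr)}\le\bigl(\tfrac12+O(1/D)\bigr)\av g ,
\end{equation}
since then $\alpha N\,\adv\lesssim\beta(\frac32-\Gamma)\av g$ and we again choose $\zeta$ small.

We argue as in Lemma~\ref{lem:young}. An exposed entry with label $f$ has $x\ge(f-N)_+$ by \eqref{eq:count}. So $f-\frac34x$ is at most $F(f)=f-\frac34(f-N)_+$, and it falls by $\frac34$ at each pool find. Its sum over the turns that have a pool find and in which the entry is exposed is at most $f+\psi(f)$, where $\psi=\frac23F^2$. With $r=(g-N)_+$, the imaginary slots contribute at most $Nr+r^2/8$. We apply Lemma~\ref{lem:label} and use $\sum_{i<g}\psi(i)\ge\int_0^g\psi-\psi(g)$. The left side of \eqref{eq:half} is then at most
\[
\av{H(g)}+\xi\av g+\xi^2\av{\psi(g)},\qquad H(g)=\xi\Bigl[\psi(g)+Nr+\frac{r^2}8-\xi\int_0^g\psi\Bigr].
\]
Lemma~\ref{lem:label} for the identity function gives $\xi\av{g(g-1)}\le2\av g$. Since $\xi=O(1/D)$ and $\psi(g)\le g^2$, the last two terms are $O(1/D)\av g$. For real $g\in[0,N]$,
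\[
\frac g2-H(g)=\frac{2g}9\Bigl(\xi g-\frac32\Bigr)^2\ge0 .
\]
For $g>N$ we have $H'(g)=\frac43\xi F(g)-\frac23(\xi F(g))^2$. This is at most $\frac12$, because $\xi F(g)\ge\xi N=\Gamma\ge\frac32$. So $H(g)\le g/2$ for all $g\ge0$, which proves \eqref{eq:half}.
\end{proof}

Proposition~\ref{prop} also gives information below the threshold $\Gamma=1$.

\begin{theorem}\label{thm:vanish}
Fix $\alpha\le\beta$ and $L>\alpha+\beta$ with $(1-\alpha)L>2\alpha$. If $N=\lfloor LD\rfloor$, then $\Adv\to0$ as $D\to\infty$.
\end{theorem}
\begin{proof}
In the limit $T>1$ and $\Gamma>2y$. Since $y\le1/2$, we have $g+(2y-1)\varphi(g)\le2yg+\zeta\mu$. For every small $\zeta$, Proposition~\ref{prop} therefore gives $\Adv\le\zeta\beta\mu/(\alpha N)+o(1)\le\zeta+o(1)$.
\end{proof}

\section{Strategic Share Hoarding}\label{sec:lower}

In this section we fix $\alpha,\beta,L>0$, set $N=\lfloor LD\rfloor$ and let $D\to\infty$. Constants may depend on $\alpha,\beta$ and $L$. We write $\Gamma_\infty=(1-\alpha)L/(\alpha+\beta)$ for the limit of $\Gamma$.

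Both of our strategies release blocks immediately and keep $g\le K$ for some $K\ge1$. Let $B$ be the number of foreign blocks since the $N$-th most recent find of $m_2$. It is the sum of a binomial and a negative binomial variable with bounded means, so each of its moments is bounded as $D\to\infty$. By \eqref{eq:count}, $n_1\le N+K(1+B)$. Since $G_s\le G_1$, inequalities \eqref{eq:reg} and \eqref{eq:lower} and Lemma~\ref{lem:reg} give, for every fixed $\zeta$,
\begin{equation}\label{eq:attack}
\alpha N\,\adv\ge\beta\av M-\bigl(\beta\Gamma_\infty+O(\zeta)\bigr)\av g-O(K/D)\av{g(1+B)}-o(1).
\end{equation}

\subsection{Hoarding a Single Share}

\begin{theorem}\label{thm:one}
If $(1-\alpha)L<\alpha+\beta$, then $\Adv=\Omega(1/N)$.
\end{theorem}
\begin{proof}
Suppose that a turn starts with an empty hoard, that $m_1$ owns the entry in slot $2$, and that he finds a share. In this case he keeps the share. At the end of every other turn he releases all that he holds. Then $g\le1$ and $M=g$ at the start of every turn.

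Let $\pi$ be the frequency of turns that start with $g=0$ and with an entry of $m_1$ in slot $2$. Then $\av g=\alpha(1-1/D)\pi\ge\alpha\pi/2$. Entries of $m_1$ join the queue at rate $\alpha-\nu\av g$, and each of them eventually leaves slot $2$. A turn has at most one push if it starts with $g=0$, and at most two otherwise. Hence $\alpha-\nu\av g\le\pi+2\av g$, which gives $\av g\ge\alpha^2/5$.

Now \eqref{eq:attack} with $K=1$ gives $\alpha N\,\adv\ge(\beta(1-\Gamma_\infty)-O(\zeta))\av g-o(1)$. For small $\zeta$ this is bounded below by a positive constant.
\end{proof}

Together with Theorem~\ref{thm:main}, this proves that the threshold is sharp for $\alpha\le\beta$. It also shows that the constant in Theorem~\ref{thm:two} is optimal: for any $L<2$, the hypothesis holds when $\alpha=\beta$ is slightly below $1/2$. The miner need not be large. If the pool is the whole network and $N=D$, the hypothesis holds for every $0<\alpha<1$.

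\subsection{Hoarding in Bursts}
The previous strategy waits for a favourable queue. The next one builds it. Put
\[
\rho(y)=1-\frac{(1-y)^3}{1-y+y^2}=2y-\frac{y^3}{1-y+y^2}.
\]

\begin{theorem}\label{thm:burst}
If $\Gamma_\infty<\rho(y)$, then $\liminf_{D\to\infty}\Adv>0$.
\end{theorem}
\begin{proof}
Fix a small $\varepsilon>0$ and put
\[
K=\lfloor\varepsilon D\rfloor,\qquad r=\frac1{a+1-y},\qquad \sigma=\frac{(1-y)r}{a}.
\]
Then $r\le1$ and $\sigma+r=1/a$. The miner makes a sequence of \emph{attempts}. In an attempt he hoards until he has $K$ shares and releases them together, which creates a \emph{run} of $K$ entries. He then mines honestly until the oldest entry of the run reaches slot $\lceil\sigma K\rceil$, and begins the next attempt. If any block is found during an attempt, the attempt fails. He then releases whatever he still holds and begins a new attempt at once.

Attempts fail independently with probability $O(\varepsilon)$. The expected sum of $g$ over the turns of an attempt is $(1+O(\varepsilon)+o(1))K^2/(2\alpha)$. The wait after a successful attempt lasts $\Theta(D)$ turns in expectation. Hence $\av g=\Theta(\varepsilon^2D)$.

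Consider an attempt that follows a successful one. With probability $1-O(\varepsilon)-o(1)$ it succeeds and, by the law of large numbers, has the following two properties.
\begin{itemize}
\item Uniformly in $\theta\in[0,1]$, the hoard reaches $\theta K$ after $(\theta/\alpha+o(1))K$ turns. By then $m_2$ has pushed $(\theta/a+o(1))K$ entries.
\item In every interval of the first $K/y$ entries after the run, $m_1$ owns a fraction $y$, up to $o(K)$ entries. These entries were pushed during honest mining.
\end{itemize}
Up to $o(1)$ errors, the entry in slot $uK$ at the start of the attempt is therefore exposed while $yu<\theta<\min\{1,au\}$. As a function of $u\in[0,1/y]$, the length of this interval is a triangle of area $1/2$. It rises with slope $a-y=ay$ until $u=1/a$ and then falls with slope $y$.

The run occupies $u\in[\sigma,\sigma+1]$, which contains the peak. The part of the triangle to its left has area $ay\sigma^2/2$. The part to its right has base $r$ and area $yr^2/2$, and there $m_1$ owns a fraction $y$ of the entries. The area that he owns is thus at least
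\[
\frac12\bigl(1-ay\sigma^2-(1-y)yr^2\bigr)=\frac12\bigl(1-(1-y)^2r\bigr)=\frac{\rho(y)}2 .
\]
So the sum of $M$ over this attempt is at least $(\rho(y)-o(1))K^2/(2\alpha)$. Since $M\ge0$ in all other turns,
\[
\av M\ge\bigl(\rho(y)-O(\varepsilon)-o(1)\bigr)\av g .
\]

Finally, splitting according to whether $B\le\varepsilon^{-1/2}$ gives
\[
\av{gB}\le\varepsilon^{-1/2}\av g+K\varepsilon^2\av{B^5}=O(\varepsilon^{-1/2})\av g .
\]
Take $\zeta=\varepsilon$ in \eqref{eq:attack}. Then
\[
\alpha N\,\adv\ge\beta\bigl(\rho(y)-\Gamma_\infty-O(\sqrt\varepsilon)-o(1)\bigr)\av g-o(1).
\]
For small fixed $\varepsilon$ the right side is $\Omega(\varepsilon^2D)$, and so $\adv=\Omega(\varepsilon^2)$.
\end{proof}

Since $\rho(1/2)=5/6$, for every $L<5/3$ a miner with $\alpha=\beta$ slightly below $1/2$ gains a constant fraction of his income.

\section{Conclusion and Future Work}\label{sec:future}

In the model of \cite{lazos}, PPLNS does not need randomisation to resist hoarding. With $N\ge2D$ and $D$ large, no minority miner has a reporting strategy that gains more than an exponentially small amount. For miners with at most half of the pool, we found the queue length at which this guarantee begins. Three questions remain.

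\subsection{The Threshold for a Constant Gain}
Our sharp threshold separates exponentially small gains from gains of order at least $1/N$. We have not found the exact point at which the gain becomes a constant. The least ratio $N/D$ above which the gain vanishes for all minority miners lies between $5/3$ and $2$, by Theorems~\ref{thm:two} and~\ref{thm:burst}.

\subsection{Miners who Dominate their Pool}
For $\alpha>\beta$, Theorem~\ref{thm:two} and Proposition~\ref{prop} give sufficient conditions, and Theorem~\ref{thm:one} gives a necessary one. They do not meet in general.

\subsection{Hiding the Order of the Queue}
Lazos et al.\ ask whether knowing the order of the queue gives a miner an advantage. Under the hypotheses of Theorem~\ref{thm:main}, even full knowledge is worth only a negligible amount. Below the threshold, the strategy of Theorem~\ref{thm:one} profits from a single bit of this knowledge per turn. We do not know whether a miner who cannot see the queue can do as well.

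\begin{thebibliography}{10}
\bibitem{chang} S.-Y. Chang. Share withholding attack in blockchain mining: Technical report. arXiv:2008.13317, 2020.
\bibitem{doger} M. Doger and S. Ulukus. Power adjusting games under block-dependent pool payout schemes. arXiv:2610.40558, 2026.
\bibitem{eyal} I. Eyal. The miner's dilemma. In \emph{IEEE Symposium on Security and Privacy}, 2015.
\bibitem{kiayias} A. Kiayias, E. Koutsoupias, M. Kyropoulou and Y. Tselekounis. Blockchain mining games. In \emph{ACM Conference on Economics and Computation}, 2016.
\bibitem{kwon} Y. Kwon, D. Kim, Y. Son, E. Vasserman and Y. Kim. Be selfish and avoid dilemmas: Fork after withholding (FAW) attacks on Bitcoin. In \emph{ACM CCS}, 2017.
\bibitem{lazos} P. Lazos, F. J. Marmolejo-Coss\'io, X. Zhou and J. Katz. RPPLNS: Pay-per-last-$N$-shares with a randomised twist. arXiv:2102.07681, 2021. Extended abstract in \emph{AAMAS} 2021.
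\bibitem{qin} R. Qin, Y. Yuan and F.-Y. Wang. A novel hybrid share reporting strategy for blockchain miners in PPLNS pools. \emph{Decision Support Systems}, 118, 2019.
\bibitem{rosenfeld} M. Rosenfeld. Analysis of Bitcoin pooled mining reward systems. arXiv:1112.4980, 2011.
\bibitem{schrijvers} O. Schrijvers, J. Bonneau, D. Boneh and T. Roughgarden. Incentive compatibility of Bitcoin mining pool reward functions. In \emph{Financial Cryptography and Data Security}, 2016.
\bibitem{zolotavkin} Y. Zolotavkin, J. Garc\'ia and C. Rudolph. Incentive compatibility of pay per last $N$ shares in Bitcoin mining pools. In \emph{Decision and Game Theory for Security}, 2017.
\end{thebibliography}

\end{document}
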